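\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\what}{\widehat{w}}

\title{Learning Halfspaces and Neural Networks with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Zhang, Lee, Wainwright and Jordan showed that random restarts approximately minimize any Lipschitz empirical risk over norm-bounded halfspaces and multi-layer neural networks, in time polynomial in the dimension and the sample size. We give a short, elementary proof of this result. We replace their least-squares initialization by an explicit function of a few data points and a string of random signs. A telescoping sum handles the first layer, and a variance computation handles each later layer. No Rademacher complexity, uniform convergence or convex programming is needed. The proof covers the same losses, norms, activations and depths, gives a smaller excess risk, and removes a factor $\log(1/\epsilon)$ from the exponent of the running time. Polynomial-time learnability of networks that separate the data with constant margin follows by boosting.
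\end{abstract}

\section{Introduction}

Given pairs $(x_i,y_i)\in\R^d\times\{-1,1\}$ for $i=1,\dots,n$, a basic task in machine learning is to find a function $f$ in a prescribed class whose sign agrees with most of the labels. Even for linear functions, it is NP-hard to minimize the number of mistakes approximately \citep{guruswami2009}. One therefore often considers the relaxed objective
\begin{align}
\label{eqn:intro-loss}
\ell(f) := \frac1n\sum_{i=1}^n h(-y_i f(x_i)),
\end{align}
where $h$ is $L$-Lipschitz continuous but need not be convex.

\citet{zhang2015} studied this objective over the class $\nn_m$ of $m$-layer networks in which the incoming weights of each neuron have norm at most $B\ge 1$, for inputs in the unit $\ell_q$-ball (see Section~\ref{sec:nn} for the definition). Their main result, Theorem~3 of that paper,\footnote{Theorem numbers refer to the arXiv paper. See also \citet{zhang2017}.} provides an algorithm that alternates random initialization with arbitrary optimization steps. With probability at least $1-\delta$, it returns $\fhat\in\nn_m$ such that
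\begin{align}
\label{eqn:old}
\ell(\fhat)\le \min_{f\in\nn_m}\ell(f)+(2m+9)\epsilon LB^m,
\quad\mbox{in time}\quad
\poly\big(n,d,e^{q\epsilon^{-2m}\log(1/\epsilon)},\log(1/\delta)\big).
\end{align}

Their initialization guesses the values of each neuron on a small subsample, then fits the weights by constrained least squares. One must then show that a network which fits the subsample also behaves well on the whole dataset. This takes symmetrization, the contraction inequality, a Rademacher bound for $\ell_p$-balls \citep{kakade2009}, and an induction that carries this bound through the layers. A second induction, based on Maurey's lemma and a volume estimate, shows that the guesses succeed often enough.

\subsection{Our contributions}

We give a simpler proof that the guarantee~\eqref{eqn:old} is achievable. Only one network, the optimal one, has to be approximated, so there is no need for a statement that is uniform over $\nn_m$. Consider a single linear neuron. Stochastic mirror descent on the absolute loss approximates it to accuracy $O(\epsilon)$ in $q/\epsilon^2$ steps. Each step uses one bit of information about the target, namely whether the current prediction is too high or too low, and these bits can be guessed. In the later layers, Maurey's lemma lets us take all weights of equal magnitude, so that again only signs remain to be guessed.

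This argument yields Theorem~\ref{thm:nn}, which has excess risk $(2m+1)\epsilon LB^m$ and running time $\poly(n,d,2^{q\epsilon^{-2m}},\log(1/\delta))$. Its complete proof is in Appendices~\ref{app:prelim}--\ref{app:main}. It uses only Taylor's theorem and the inequalities of H\"older, Jensen and Markov.

The simplification comes from changing the distribution of the initial network. \citet{zhang2015} phrase their theorem for the least-squares initialization, about which we make no new claim. We keep their hypotheses, their output class and their restart scheme with arbitrary optimization steps. Our subsample size, network width, number of restarts and excess risk are each at most theirs.

The same argument recovers their guarantee for halfspaces under $\ell_p$-constraints, $p\in[1,2]$ (their Theorem~2, our Theorem~\ref{thm:linear}). Standard boosting then recovers their guarantee for separable data (their Theorem~4, our Theorem~\ref{thm:sep}), without their assumption that the activation is odd.

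\subsection{Related Work}

The individual tools that we use are known. Our contribution is to combine them into a direct proof of~\eqref{eqn:old}.

\subsubsection{Learning halfspaces}

The telescoping sum in Lemma~\ref{lem:linear} is the usual potential analysis of mirror descent \citep{nemirovski1983} and of the $p$-norm Perceptron \citep{grove2001,gentile2003}, followed by online-to-batch averaging \citep{cesa2004}. \citet{zhang2002} bounded covering numbers of linear classes by enumerating the possible runs of an online learner. That enumeration ranges over data points as well as signs, which gives covers of size $n^{O(q/\epsilon^2)}$. We sample the points and guess only the signs. Simulating an online learner on guessed feedback also appears in \citet{bendavid2009}.

Two later papers are closest to our approach. \citet{diakonikolas2020} obtain a proper agnostic learner for $\ell_p$-margin halfspaces by feeding randomly guessed examples to a mistake-bounded learner and restarting. They treat the margin error of a single halfspace. \citet{hopkins2024} reduce agnostic to realizable learning by running a learner on all labelings of an unlabeled sample. They stress that the resulting random set need only approximate each fixed target, and call such a set a \emph{non-uniform cover}. Their concern is sample complexity. Our construction is an efficiently samplable non-uniform cover of $\nn_m$.

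\subsubsection{Learning neural networks}

Maurey's sampling argument \citep{pisier1980} was applied to networks by \citet{barron1993}, and layer by layer in the covering bounds of \citet{bartlett1998}. We use it as \citet{zhang2015} do, and we also take the tree-shaped architecture from them. Theirs is the only earlier proof of~\eqref{eqn:old} for general depth that we know. For two-layer ReLU networks, \citet{goel2021} give a proper learner with a similar type of running time, again by combining a search on a small sample with uniform convergence.

\section{Preliminaries}

We fix exponents $p\in(1,2]$ and $q\in[2,\infty)$ with $1/p+1/q=1$, and points $x_1,\dots,x_n\in\R^d$ with $\|x_i\|_q\le1$. The endpoint $(p,q)=(1,\infty)$ is allowed only where we say so. We consider the loss
\begin{align*}
\ell(f):=\sum_{i=1}^n\alpha_i\, h_i(f(x_i)),
\end{align*}
where $\alpha$ is a probability vector and each $h_i:\R\to\R$ is $L$-Lipschitz. The choice $h_i(t)=h(-y_it)$ gives the weighted form of~\eqref{eqn:intro-loss}. Write $\|f\|_\alpha:=\sum_i\alpha_i|f(x_i)|$, and let $\dist(f,\cC):=\min_{g\in\cC}\|f-g\|_\alpha$ for a finite set $\cC$. The only property of the loss that we need is
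\begin{align}
\label{eqn:lip}
\ell(g)\le\ell(f)+L\|f-g\|_\alpha .
\end{align}

We identify $w\in\R^d$ with the function $x\mapsto\langle w,x\rangle$. A \emph{subsample} is a sequence $x'_1,\dots,x'_k$ of independent draws from the data points, with probabilities $\alpha$. Running times count arithmetic operations, elementary functions, and evaluations of the loss and activation functions at unit cost. Given an accuracy $\epsilon\in(0,1)$, we set
\begin{align}
\label{eqn:params}
k:=\Big\lceil\frac{q-1}{\epsilon^2}\Big\rceil,\qquad s:=\Big\lceil\frac1{\epsilon^2}\Big\rceil,\qquad \lambda:=\epsilon k .
\end{align}

\paragraph{A smoothed norm:} Our potential function is $\Phi(\theta):=(\lambda^q+\|\theta\|_q^q)^{1/q}$. It satisfies $\Phi(0)=\lambda$ and $\Phi(\theta)\ge\max\{\lambda,\|\theta\|_q\}$. The familiar smoothness of the $\ell_q$-norm takes the following form.

\begin{lemma}
\label{lem:smooth}
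For all $\theta,x\in\R^d$ with $\|x\|_q\le1$, we have
\[
\|\nabla\Phi(\theta)\|_p\le1
\qquad\mbox{and}\qquad
\Phi(\theta+x)\le\Phi(\theta)+\langle\nabla\Phi(\theta),x\rangle+\frac{q-1}{2\lambda}.
\]
\end{lemma}

\paragraph{Maurey's lemma:} A convex combination of bounded functions is close to a short unweighted average.

\begin{lemma}
\label{lem:maurey}
Let $G$ be a set of functions with $|\psi(x_i)|\le1$ for all $\psi\in G$ and all $i$. If $f$ is a convex combination of members of $G$, then there are $\psi_1,\dots,\psi_s\in G$ with $\|f-\frac1s\sum_{l=1}^s\psi_l\|_\alpha\le\epsilon$.
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Learning Halfspaces}

Given a subsample and signs $\xi\in\{-1,1\}^k$, define
\begin{align}
\label{eqn:wxi}
\theta_0:=0,\qquad \theta_j:=\theta_{j-1}+\xi_jx'_j,\qquad
w_\xi:=\frac1k\sum_{j=1}^k\nabla\Phi(\theta_{j-1}).
\end{align}
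Lemma~\ref{lem:smooth} gives $\|w_\xi\|_p\le1$. The next lemma says that, on average over the subsample, one of these $2^k$ vectors is close to any fixed target on the \emph{whole} dataset.

\begin{lemma}
\label{lem:linear}
For every fixed $w$ with $\|w\|_p\le1$, we have $\E\big[\min_{\xi}\|w-w_\xi\|_\alpha\big]\le\frac32\epsilon$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:linear}. It chooses each sign so as to push the current prediction at $x'_j$ toward $\langle w,x'_j\rangle$. Algorithm~\ref{alg:linear} does not know the target, so it draws the signs at random. When $p=1$, it suffices to average random signed coordinate vectors.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Data and loss $\ell$; accuracy $\epsilon$; number of restarts $T$.}
For $t=1,\dots,T$, independently:
\begin{enumerate}
\item If $p>1$, draw a subsample and uniform signs $\xi\in\{-1,1\}^k$, and set $v:=w_\xi$.\\
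If $p=1$, let $v$ be the average of $s$ independent uniform draws from $\{\pm e_1,\dots,\pm e_d\}$.
\item Keep $w_t:=v$, or let any $\poly(n,d)$-time method improve it, subject to $\|w_t\|_p\le1$ and $\ell(w_t)\le\ell(v)$.
\end{enumerate}
\KwOut{The vector $\what$ of least loss among $w_1,\dots,w_T$.}
\caption{Learning halfspaces from random signs}
\label{alg:linear}
\end{algorithm}

\begin{theorem}
\label{thm:linear}
Let $p\in[1,2]$, $\epsilon,\delta\in(0,1)$ and $\|w^*\|_p\le1$. Set $T:=\lceil2^{k+1}\log(1/\delta)\rceil$ if $p>1$, and $T:=\lceil(2d)^s\log(1/\delta)\rceil$ if $p=1$. Then the output of Algorithm~\ref{alg:linear} satisfies $\|\what\|_p\le1$ and
\[
\ell(\what)\le\ell(w^*)+3\epsilon L\qquad\mbox{with probability at least $1-\delta$.}
\]
The running time is $\poly(n,d,2^{q/\epsilon^2},\log(1/\delta))$ if $p>1$, and $\poly(n,(2d)^{1/\epsilon^2},\log(1/\delta))$ if $p=1$.
\end{theorem}

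\noindent For $p>1$ this is the one-layer case of Theorem~\ref{thm:nn}. Appendix~\ref{app:main} proves both results.

\section{Learning Neural Networks}
\label{sec:nn}

Let $B\ge1$, and let $\sigma:\R\to[-1,1]$ be any $1$-Lipschitz function. The network classes of \citet{zhang2015} are
\begin{align*}
\nn_1&:=\{x\mapsto\langle w,x\rangle:\ \|w\|_p\le B\},\\
\nn_m&:=\Big\{\sum_{j=1}^r w_j\,\sigma\circ f_j:\ r<\infty,\ f_j\in\nn_{m-1},\ \|w\|_1\le B\Big\}\qquad(m\ge2).
\end{align*}
The widths are unrestricted. Every $f\in\nn_m$ satisfies $|f(x)|\le B$ when $\|x\|_q\le1$.

\subsection{Agnostic learning}

A subsample determines finite sets $\cC_m\subseteq\nn_m$ of \emph{sign networks}:
\begin{align}
\label{eqn:C}
\cC_1:=\big\{Bw_\xi:\ \xi\in\{-1,1\}^k\big\},\qquad
\cC_m:=\Big\{\frac Bs\sum_{l=1}^s\zeta_l\,\sigma\circ g_l:\ \zeta_l\in\{-1,1\},\ g_l\in\cC_{m-1}\Big\}.
\end{align}
Each member of $\cC_m$ is specified by a string of $b_m$ signs, where $b_1=k$ and $b_m=s(b_{m-1}+1)$. Thus
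\begin{align*}
b_m=ks^{m-1}+\sum_{j=1}^{m-1}s^j .
\end{align*}
Algorithm~\ref{alg:nn} draws this string uniformly at random. In the main theorem we take $\epsilon<1/m$. This loses nothing: for larger $\epsilon$ the allowed excess risk exceeds $2LB$, so every network in $\nn_m$ meets the bound.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Data and loss $\ell$; depth $m$; norm bound $B$; accuracy $\epsilon$; number of restarts $T$.}
For $t=1,\dots,T$, independently:
\begin{enumerate}
\item Draw a subsample $x'_1,\dots,x'_k$.
\item Draw $b_m$ independent uniform signs, and let $g\in\cC_m$ be the network that they specify.
\item Keep $f_t:=g$, or let any $\poly(n,d)$-time method improve it, subject to $f_t\in\nn_m$ and $\ell(f_t)\le\ell(g)$.
\end{enumerate}
\KwOut{The network $\fhat$ of least loss among $f_1,\dots,f_T$.}
\caption{Learning neural networks from random signs}
\label{alg:nn}
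\end{algorithm}

\begin{theorem}
\label{thm:nn}
Let $B\ge1$, $\epsilon\in(0,1/m)$, $\delta\in(0,1)$ and $f^*\in\nn_m$. With $T:=\lceil2^{b_m+1}\log(1/\delta)\rceil$, the output of Algorithm~\ref{alg:nn} lies in $\nn_m$ and satisfies
\begin{align}
\label{eqn:main}
\ell(\fhat)\le\ell(f^*)+(2m+1)\epsilon LB^m\qquad\mbox{with probability at least $1-\delta$.}
\end{align}
The running time is $\poly(n,d,2^{q\epsilon^{-2m}},\log(1/\delta))$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, bounds the expected distance from $f^*$ to $\cC_m$ by induction. Maurey's lemma replaces $f^*$ by a signed average of $s$ subnetworks. These do not depend on the subsample, so the induction hypothesis applies to each, and the expected errors add up.

We make two comparisons with \citet{zhang2015}. First, they use $\lceil5(4/\epsilon)^K\log(1/\delta)\rceil$ restarts, where $K=\lceil q/\epsilon^2\rceil(1+s+\dots+s^{m-1})$. Since $b_m\le2K$, our $T$ is never larger. Second, their Rademacher induction uses the inequality $R_k(\nn_m)\le B\,R_k(\sigma\circ\nn_{m-1})$, where the complexity $R_k$ is defined without absolute values. This holds for odd $\sigma$, but needs an adjustment in general: for $\sigma\equiv1$, the right side is zero and the left side is positive. The issue does not arise in our proof.

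\subsection{Learning with separable data}

Let $m\ge2$ and $\gamma\in(0,B]$. A dataset is \emph{$\gamma$-separable} if some $f^*\in\nn_m$ has $y_if^*(x_i)\ge\gamma$ for all $i$. A distribution $\mathbb P$ on pairs $(x,y)$ with $\|x\|_q\le1$ is $\gamma$-separable if some $f^*\in\nn_m$ has $yf^*(x)\ge\gamma$ almost surely. Like the BoostNet method of \citet{zhang2015}, Algorithm~\ref{alg:boost} boosts the agnostic learner for $\nn_{m-1}$. It uses multiplicative weights \citep{freund1997} with a fixed step size, and its parameters are
\begin{align}
\label{eqn:boost-params}
\eta:=\frac{\gamma}{2B},\qquad R:=\Big\lceil\frac{16B^2\log(n+1)}{\gamma^2}\Big\rceil,\qquad \epsilon_0:=\frac{\gamma}{4mB^m}.
\end{align}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Pairs $\{(x_i,y_i)\}_{i=1}^n$; depth $m\ge2$; parameters $B,\gamma,\delta$.}
For $t=1,\dots,R$:
\begin{enumerate}
\item Let $\alpha$ be the probability vector with $\alpha_i\propto\exp(-\eta y_i\sum_{r<t}\psi_r(x_i))$.
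\item For each $\zeta\in\{-1,1\}$, run Algorithm~\ref{alg:nn} without the optional improvement, with losses $h_i(u)=-\zeta y_i\sigma(u)$, depth $m-1$, accuracy $\epsilon_0$ and failure probability $\delta/R$. Call the output $g_\zeta$.
\item Set $\psi_t:=\zeta\,\sigma\circ g_\zeta$ for the sign $\zeta$ that gave the smaller loss.
\end{enumerate}
\KwOut{$\fhat:=\frac BR\sum_{t=1}^R\psi_t$.}
\caption{Boosting sign networks}
\label{alg:boost}
\end{algorithm}

\begin{theorem}
\label{thm:sep}
Let $\epsilon,\delta\in(0,1)$ and $C:=2^{q\epsilon_0^{-2(m-1)}}$. The output of Algorithm~\ref{alg:boost} lies in $\nn_m$ and has the following properties.
\begin{enumerate}[(a)]
\item On a $\gamma$-separable dataset, with probability at least $1-\delta$, we have $y_i\fhat(x_i)\ge\gamma/8$ for all $i$. The running time is $\poly(n,d,\log(1/\delta),C)$.
\item On $n=O\big(\epsilon^{-1}(\log^2(2/\epsilon)+\log(1/\delta))\big)$ independent samples from a $\gamma$-separable distribution $\mathbb P$, with probability at least $1-2\delta$, we have $\mathbb P[y\fhat(x)\le0]\le\epsilon$. The implied constant depends only on $(m,B,\gamma,q)$, and the running time is $\poly(d,1/\epsilon,\log(1/\delta),C)$.
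\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:sep} contains the proof. Part (b) also avoids Rademacher complexity. The output is described by $O(\log n)$ data points and signs, so the sample compression argument of \citet{littlestone1986} applies. This improves the dependence of $n$ on $\epsilon$, at the price of a larger constant in $(m,B,1/\gamma)$.

\section{Conclusion}

Random restarts succeed for norm-bounded networks because a near-optimal network can be written down from a few random data points and a number of signs that is independent of $n$ and $d$. Proving this takes one telescoping sum and one induction. The initialization never looks at the labels or at the functions $h_i$, which enter only through inequality~\eqref{eqn:lip}.

\appendix

\section{Proof of Lemmas~\ref{lem:smooth} and~\ref{lem:maurey}}
\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:smooth}}

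Since $q\ge2$ and $\lambda>0$, the function $\Phi$ is twice continuously differentiable. In this proof, the subscript $c$ denotes a coordinate. Put $a_c:=|\theta_c|/\Phi(\theta)$, so that $\|a\|_q\le1$. Differentiation gives, with the convention $0^0=1$,
\[
\partial_c\Phi(\theta)=\sign(\theta_c)\,a_c^{q-1},\qquad
x^\top\nabla^2\Phi(\theta)\,x=\frac{q-1}{\Phi(\theta)}\Big(\sum_{c=1}^d a_c^{q-2}x_c^2-\langle\nabla\Phi(\theta),x\rangle^2\Big).
\]
As $(q-1)p=q$, the first formula yields $\|\nabla\Phi(\theta)\|_p^p=\|a\|_q^q\le1$. By H\"older's inequality, $\sum_ca_c^{q-2}x_c^2\le\|a\|_q^{q-2}\|x\|_q^2\le1$. Hence $x^\top\nabla^2\Phi(\theta)\,x\le(q-1)/\lambda$ for every $\theta$, and Taylor's theorem gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:maurey}}

Draw $\psi_1,\dots,\psi_s$ independently, using the coefficients of the convex combination as probabilities. At each $x_i$, their average has mean $f(x_i)$ and variance at most $1/s\le\epsilon^2$, so its expected absolute error is at most $\epsilon$. Summing with weights $\alpha_i$ gives $\E\|f-\frac1s\sum_l\psi_l\|_\alpha\le\epsilon$, and some outcome satisfies this bound. \qed

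\section{Proof of Lemma~\ref{lem:linear}}
\label{app:linear}

Write $v_j:=\nabla\Phi(\theta_{j-1})$. Choose the signs in~\eqref{eqn:wxi} successively by the rule $\xi_j:=\sign\langle w-v_j,x'_j\rangle$, with $\xi_j=1$ in case of a tie. The potential $D(\theta):=\Phi(\theta)-\langle w,\theta\rangle$ has $D(0)=\lambda$, and it is non-negative because $\langle w,\theta\rangle\le\|\theta\|_q\le\Phi(\theta)$. By Lemma~\ref{lem:smooth},
\[
D(\theta_j)-D(\theta_{j-1})\le\xi_j\langle v_j-w,x'_j\rangle+\frac{q-1}{2\lambda}
=-|\langle w-v_j,x'_j\rangle|+\frac{q-1}{2\lambda}.
\]
Averaging over $j$, and using $\lambda=\epsilon k$ and $q-1\le\epsilon^2k$, we obtain
\[
\frac1k\sum_{j=1}^k|\langle w-v_j,x'_j\rangle|\le\frac\lambda k+\frac{q-1}{2\lambda}\le\frac32\epsilon .
\]
The vector $v_j$ is a function of $x'_1,\dots,x'_{j-1}$, so it is independent of $x'_j$. Therefore $\E|\langle w-v_j,x'_j\rangle|=\E\|w-v_j\|_\alpha$. Since $w_\xi$ is the average of the $v_j$, the triangle inequality gives $\E\|w-w_\xi\|_\alpha\le\frac32\epsilon$ for these signs. The minimum over all signs is no larger. \qed

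\section{Proof of Theorems~\ref{thm:linear} and~\ref{thm:nn}}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:nn}}

We claim that every fixed $f\in\nn_m$ satisfies
\begin{align}
\label{eqn:claim}
\E[\dist(f,\cC_m)]\le\big(m+\tfrac12\big)\epsilon B^m,
\end{align}
where the expectation is over the subsample. For $m=1$, this is Lemma~\ref{lem:linear} applied to $f/B$.

Let $m>1$. The function $f/B$ is a convex combination of functions $\pm\sigma\circ f'$ with $f'\in\nn_{m-1}$; any unused weight can be split equally between one such function and its negative. Lemma~\ref{lem:maurey} gives signs $\zeta_l$ and networks $f'_l\in\nn_{m-1}$, which do not depend on the subsample, such that $\|f-\frac Bs\sum_l\zeta_l\,\sigma\circ f'_l\|_\alpha\le\epsilon B$. Replacing each $f'_l$ by its nearest point in $\cC_{m-1}$ turns this sum into a member of $\cC_m$. Since $\sigma$ is $1$-Lipschitz,
\[
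\dist(f,\cC_m)\le\epsilon B+\frac Bs\sum_{l=1}^s\dist(f'_l,\cC_{m-1}).
\]
By induction, the right side has expectation at most $\epsilon B+(m-\frac12)\epsilon B^m$. As $B\ge1$, this proves~\eqref{eqn:claim}.

Now consider one restart. By~\eqref{eqn:claim} and Markov's inequality, with probability at least $1/2$ the set $\cC_m$ contains a network within distance $(2m+1)\epsilon B^m$ of $f^*$. Given such a subsample, the random signs produce that network with probability at least $2^{-b_m}$. In that event, inequality~\eqref{eqn:lip} gives
\[
\ell(\fhat)\le\ell(f_t)\le\ell(g)\le\ell(f^*)+(2m+1)\epsilon LB^m .
\]
The probability that this event fails in all $T$ restarts is at most $(1-2^{-b_m-1})^T\le\delta$, which proves~\eqref{eqn:main}.

It remains to bound the running time. Drawing a network and evaluating its loss takes $O(nd\,b_m)$ operations. We have $k+2\le2q/\epsilon^2$ and $2\le s\le(1+\epsilon^2)/\epsilon^2$. Also $(1+\epsilon^2)^{m-1}\le e$, because $\epsilon<1/m$. Hence $b_m\le(k+2)s^{m-1}\le2e\,q\epsilon^{-2m}$, and the stated bound follows. \qed

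\subsection{Proof of Theorem~\ref{thm:linear}}

For $p>1$, take $m=B=1$ in Theorem~\ref{thm:nn}. For $p=1$, the vector $w^*$ is a convex combination of $\pm e_1,\dots,\pm e_d$, and these functions are bounded by one on the data. By Lemma~\ref{lem:maurey}, an average of $s$ of them lies within distance $\epsilon$ of $w^*$. Each restart draws this average with probability at least $(2d)^{-s}$, so some restart does with probability at least $1-\delta$. Inequality~\eqref{eqn:lip} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sep}}
\label{app:sep}

\subsection{Proof of part (a)}

The top-layer weights of $\fhat$ have $\ell_1$-norm $B$, so $\fhat\in\nn_m$. Write $f^*=\sum_jw_j\,\sigma\circ f_j$ with $\|w\|_1\le B$. For any probability vector $\alpha$,
\[
\gamma\le\sum_i\alpha_iy_if^*(x_i)\le B\max_j\Big|\sum_i\alpha_iy_i\sigma(f_j(x_i))\Big| .
\]
So in each round, for one of the two signs $\zeta$, some $f_j\in\nn_{m-1}$ has loss at most $-\gamma/B=-2\eta$. The losses are $1$-Lipschitz, and the excess risk in Theorem~\ref{thm:nn} is $(2m-1)\epsilon_0B^{m-1}\le\eta$. By a union bound, with probability at least $1-\delta$, every round satisfies $\sum_i\alpha_iy_i\psi_t(x_i)\ge\eta$ for its own weights $\alpha$. Assume that this holds.

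Let $Z_t:=\sum_i\exp(-\eta y_i\sum_{r\le t}\psi_r(x_i))$, so that $Z_0=n$. By convexity, $e^{-\eta z}\le\cosh\eta-z\sinh\eta$ for $z\in[-1,1]$. Therefore
\[
\frac{Z_t}{Z_{t-1}}=\sum_i\alpha_ie^{-\eta y_i\psi_t(x_i)}\le\cosh\eta-\eta\sinh\eta=1-\int_0^\eta u\cosh u\,du\le e^{-\eta^2/2}.
\]
Each term of $Z_R$ is thus at most $ne^{-R\eta^2/2}$. Taking logarithms and using $R\ge4\log(n+1)/\eta^2$, we find that for every $i$,
\[
y_i\fhat(x_i)\ge B\Big(\frac\eta2-\frac{\log n}{\eta R}\Big)\ge\frac{B\eta}4=\frac\gamma8 .
\]
The running time is dominated by the $2R$ calls to Algorithm~\ref{alg:nn}. \qed

\subsection{Proof of part (b)}

Let $k$ and $b_{m-1}\ge k$ be the parameters for accuracy $\epsilon_0$, and put $M:=R(b_{m-1}+1)$. The output is determined by the data and a description consisting of $Rk\le M$ indices in $\{1,\dots,n\}$ and $M$ signs. There are at most $(2n)^M$ descriptions.

Fix a description, and condition on the sample points that it names. This fixes the network, and at least $n-M$ sample points remain independent of it. If the network has $\mathbb P[yf(x)\le0]>\epsilon$, then it has positive margin on all of those points with probability at most $e^{-\epsilon(n-M)}$. A union bound over descriptions gives total probability at most $(2n)^Me^{-\epsilon(n-M)}$. This is at most $\delta$ once
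\[
\epsilon n\ge M\log(2en)+\log(1/\delta).
\]
Since $M=O(\log(n+1))$, the stated sample size suffices. By part (a), the output has positive margin on the whole sample with probability at least $1-\delta$. Adding the two failure probabilities proves the claim. \qed

\end{document}
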